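# The double regularized mean-variance portfolio: a short proof of asymptotic efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koné (2021) estimates the mean-variance portfolio by regularizing two matrix inverses, and states that the estimate asymptotically has the expected return and the risk of the optimal portfolio. We derive this result from one elementary matrix lemma. The lemma covers both levels of regularization and the ridge, spectral cut-off and Landweber-Fridman schemes at once. Besides the trace bound in the original statement, we assume three things that the original proof also uses: root-$T$ accuracy of the scaled sample covariance, a maximum Sharpe ratio bounded away from zero and infinity, and a vanishing regularization bias. Counterexamples show that the statement is false without the first or the third. The tuning condition $\alpha_1\alpha_2\sqrt T\to\infty$ is weakened to $\liminf\alpha_i\sqrt T>0$ for $i=1,2$, and the proof gives a rate of convergence.

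**Keywords:** Portfolio selection, Sharpe ratio, spectral regularization.
**JEL classification:** C13, C58, G11

## 1 Introduction

The portfolio of Markowitz (1952) is an explicit function of the mean and the covariance matrix of returns. Substituting sample moments into this function works badly when the number $N$ of assets is comparable to the number $T$ of observations (Kan and Zhou (2007), El Karoui (2010)).

One group of remedies acts on the covariance matrix. Ledoit and Wolf (2004) shrink it, and Chen and Yuan (2016) invest only in its leading principal components. Carrasco and Noumon (2010) and Carrasco, Koné, and Noumon (2019) invert it by methods designed for ill-posed problems.

A second group acts on the weights, through constraints or penalties (Jagannathan and Ma (2003), Brodie et al. (2009)). Following Britten-Jones (1999), Ao, Li, and Zheng (2019) write the optimal weights as regression coefficients, and they estimate these by the Lasso. The response in their regression depends on the maximum Sharpe ratio, which must be estimated first.

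Koné (2021) regularizes both steps. His main result, Proposition 2, says that the resulting portfolio has the optimal expected return and risk in the limit. His is the only proof we know. It expands the Sharpe ratio estimate, the return and the risk separately, and bounds the terms one by one. It also compares each regularized sample inverse with its population version through a resolvent identity. That identity is exact for the ridge, but it is not available for the discontinuous cut-off.

Our proof makes no such comparison. After a change of units, the regularized estimate is a short vector that nearly solves the population first-order condition. The population ridge solution has the same two properties. The estimation errors then reduce to the bias plus inner products of two short vectors. This is Lemma 1, and applying it once at each level proves the result. No perturbation theory or outside theorem on regularization is needed.

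The original statement lists only a trace bound and a condition on the tuning parameters, and in that literal form it is false (Proposition 3). We prove it under the further conditions used in the original proof: an accurate scaled sample covariance, a maximum Sharpe ratio bounded away from zero and infinity, and a vanishing bias. We need less than that proof does on the bias and on the tuning parameters.

The ingredients have precedents. The filter bounds (3) are standard, and so is the idea of bounding an error by a norm times a residual (Engl, Hanke, and Neubauer (1996)). Comparing a filtered estimate with a deterministic regularized solution is a familiar step in learning theory, where it is used for regression under source conditions (Bauer, Pereverzev, and Rosasco (2007), Blanchard and Mücke (2018), Lin et al. (2020)). Our contribution is to reduce the two-level portfolio result to Lemma 1. The limits of estimation in unstructured markets, which we use in a counterexample, were studied by Pav (2014) and by Fan, Weng, and Zhou (2019).

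Section 2 describes the economy and the estimator. Sections 3 and 4 treat the two levels of regularization. Section 5 examines the assumptions, and Section 6 concludes. The proofs are in Section 7.

## 2 The economy and the estimation method

### 2.1 The economy

The excess returns $r_1,\dots,r_T\in\mathbb R^N$ are i.i.d., with mean $\mu$ and positive definite covariance matrix $\Sigma$. Limits are taken as $T\to\infty$. The dimension $N$ and the law of the returns may depend on $T$, and $N/T$ is unrestricted. Norms are Euclidean norms and operator norms.

Put $\Omega=\Sigma+\mu\mu'$ and $\theta=\mu'\Sigma^{-1}\mu$. The portfolio with the highest expected return among those of variance at most $\sigma^2$ is
$$
\omega=\frac{\sigma}{\sqrt\theta}\,\Sigma^{-1}\mu=r_c\,\Omega^{-1}\mu,\qquad r_c=\sigma\,\frac{1+\theta}{\sqrt\theta}. \tag{1}
$$
It satisfies $\omega'\mu=\sigma\sqrt\theta$ and $\omega'\Sigma\omega=\sigma^2$. The sample moments are
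$$
\hat\mu=\frac1T\sum_t r_t,\qquad \hat\Omega=\frac1T\sum_t r_tr_t',\qquad \hat\Sigma=\hat\Omega-\hat\mu\hat\mu'.
$$

### 2.2 The regularization methods

Let $\alpha\in(0,1]$ be a nonrandom tuning parameter. The regularized inverse of a positive semidefinite matrix $V$ is
$$
V^{\alpha}=\frac1N\,g_\alpha\!\left(\frac VN\right),\qquad g_\alpha(\lambda)=\frac{q_\alpha(\lambda)}{\lambda}, \tag{2}
$$
with $g_\alpha(0)$ defined by continuity. Thus the filter acts on $V/N$. This is the scale used in the proofs of Koné (2021, Section 8), and the one to which his tuning condition refers. The three schemes are as follows.

| Scheme | $q_\alpha(\lambda)$ | $K$ |
|---|---|---|
| Ridge | $\lambda/(\lambda+\alpha)$ | $1$ |
| Spectral cut-off | $\mathbf 1\{\lambda\ge\alpha\}$ | $1$ |
| Landweber-Fridman | $1-(1-c\lambda)^{1/\alpha}$ | $\max(c,1/c)$ |

In the last scheme the step satisfies $0<c<1/\|V/N\|$. It may be a constant, or it may depend on the data provided that $c$ and $1/c$ are $O_p(1)$.

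We use only the following bounds, which hold at every eigenvalue $\lambda$ of $V/N$:
$$
0\le q_\alpha(\lambda)\le1,\qquad \alpha\,g_\alpha(\lambda)\le K,\qquad \lambda\,\bigl(1-q_\alpha(\lambda)\bigr)\le K\alpha. \tag{3}
$$
They are immediate for the first two schemes. For the third they follow from $1-c\lambda/\alpha\le(1-c\lambda)^{1/\alpha}\le e^{-c\lambda/\alpha}$ and $xe^{-x}\le1$.

## 3 First level of regularization

The first level estimates $\theta$ and $r_c$ by
$$
\hat\theta=\hat\mu'\hat\Sigma^{\alpha_1}\hat\mu,\qquad \hat r_c=\sigma\,\frac{1+\hat\theta}{\sqrt{\hat\theta}},
$$
with $\hat r_c=0$ if $\hat\theta=0$.

**Assumption 1.**

(i) $\operatorname{tr}\Sigma=O(N)$.

(ii) $\|\hat\Sigma-\Sigma\|=O_p(N/\sqrt T)$.

(iii) $r_c=O(1)$, that is, $\theta$ stays in a compact subset of $(0,\infty)$.

Part (i) is Assumption A of Koné (2021). He displays (ii) just before his Proposition 1, as a consequence of (i). He uses (iii) when he treats $r_c$ as a finite constant.

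Part (ii) does follow from (i) for normal returns. It also holds whenever the individual returns have bounded fourth moments. In both cases $z_t=r_t-\mu$ satisfies $E\|z_t\|^4=O(N^2)$, and
$$
\hat\Sigma-\Sigma=\frac1T\sum_t(z_tz_t'-\Sigma)-(\hat\mu-\mu)(\hat\mu-\mu)'.
$$
The first term has expected squared Frobenius norm at most $E\|z_t\|^4/T$. The second has expected norm $\operatorname{tr}\Sigma/T$.

For all three schemes, we measure the regularization bias by
$$
\rho(\alpha)=\theta-\theta(\alpha)\ge0,\qquad\text{where}\quad \theta(\alpha)=\mu'(\Sigma+N\alpha I)^{-1}\mu.
$$
We also write
$$
\delta(\alpha)=\rho(\alpha)+\frac1{\alpha T}.
$$

**Proposition 1.** *Suppose that Assumption 1 holds, that $\liminf\alpha_1\sqrt T>0$, and that $\rho(\alpha_1)\to0$. Then $\delta(\alpha_1)\to0$ and, for each of the three schemes,*
$$
\hat\theta=\theta+O_p\bigl(\delta(\alpha_1)\bigr),\qquad \hat r_c=r_c+O_p\bigl(\delta(\alpha_1)\bigr).
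$$

## 4 Second level of regularization

The second level regularizes the inverse of $\Omega$ in (1), possibly by a different scheme. The double regularized portfolio is
$$
\hat\omega=\hat r_c\,\hat\beta,\qquad \hat\beta=\hat\Omega^{\alpha_2}\hat\mu.
$$

**Proposition 2.** *Suppose that Assumption 1 holds and that, for $i=1,2$,*
$$
\liminf\alpha_i\sqrt T>0\qquad\text{and}\qquad\rho(\alpha_i)\to0.
$$
*Then $\delta=\delta(\alpha_1)+\delta(\alpha_2)$ tends to zero and, for any choice of scheme at each level,*
$$
\hat\omega'\mu=\omega'\mu+O_p(\delta),\qquad \hat\omega'\Sigma\hat\omega=\omega'\Sigma\omega+O_p(\delta). \tag{4}
$$
*In particular, the Sharpe ratio of $\hat\omega$ is $\sqrt\theta+O_p(\delta)$.*

Since $\alpha_i\ge\alpha_1\alpha_2$, the original condition $\alpha_1\alpha_2\sqrt T\to\infty$ implies $\liminf\alpha_i\sqrt T>0$. Our condition also allows $\alpha_1=\alpha_2=T^{-1/2}$, which the original one excludes.

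## 5 The role of the assumptions

Nothing in this section is needed to prove Propositions 1 and 2.

### 5.1 When the bias vanishes

For $V\in\{\Sigma,\Omega\}$, completing the square gives
$$
\mu'(V+N\alpha I)^{-1}\mu=\max_w\bigl\{2w'\mu-w'Vw-N\alpha\|w\|^2\bigr\}. \tag{5}
$$
The two cases are linked by the Sherman-Morrison formula:
$$
\mu'(\Omega+N\alpha I)^{-1}\mu=\frac{\theta(\alpha)}{1+\theta(\alpha)},\qquad\alpha\ge0. \tag{6}
$$

*The original proof.* Koné lets $\alpha_i\to0$ and replaces $\mu'V^{\alpha_i}\mu$ by $\mu'V^{-1}\mu$. He also treats $\sqrt N\,V^{\alpha_i}\mu$ as bounded, implicitly at the first level and explicitly at the second. These steps imply our bias condition. Indeed, $w=V^{\alpha_i}\mu$ satisfies $w'Vw\le w'\mu$, so the maximum in (5) is at least
$$
w'\mu-N\alpha_i\|w\|^2=\mu'V^{-1}\mu-o(1).
$$
By (6) and Assumption 1(iii), this gives $\rho(\alpha_i)\to0$ at both levels.

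*Diversified optimal weights.* If $N\|\Sigma^{-1}\mu\|^2=O(1)$, the choice $w=\Sigma^{-1}\mu$ in (5) gives $\rho(\alpha)=O(\alpha)$.

*Factor models.* Let $\mu=B\mu_f$ and $\Sigma=B\Sigma_fB'+\Sigma_\epsilon$, where the factor mean $\mu_f$ and the positive definite factor covariance $\Sigma_f$ are fixed. Suppose that $\|\Sigma_\epsilon\|$ and $\|(B'B/N)^{-1}\|$ are bounded. Formula (5) with $\alpha=0$ gives $\theta\le\mu_f'\Sigma_f^{-1}\mu_f$. The choice $w=B(B'B)^{-1}\Sigma_f^{-1}\mu_f$ has $\|w\|^2=O(1/N)$, and it gives
$$
\theta(\alpha)\ge\mu_f'\Sigma_f^{-1}\mu_f-O(\alpha+1/N).
$$
Hence $\rho(\alpha)=O(\alpha+1/N)$. If Assumption 1 holds, $N\to\infty$ and $\alpha_1=\alpha_2=T^{-1/2}$, the errors in (4) are therefore $O_p(T^{-1/2}+N^{-1})$.

### 5.2 Two conditions that cannot be removed

**Proposition 3.**

*(a) Suppose that Assumption 1 holds and that the ridge is used at both levels with a common parameter $\alpha$, where $\alpha\sqrt T\to\infty$. Then*
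$$
\hat\omega'\mu=\sigma\sqrt{\theta(\alpha)}+o_p(1).
$$
*Hence $\hat\omega'\mu-\omega'\mu\to_p0$ if and only if $\rho(\alpha)\to0$.*

*(b) For any rule that computes a portfolio from the sample, there are normal markets with $T=2N$, $\Sigma=I$ and $\theta\to1$ in which the Sharpe ratio of the rule does not converge in probability to $1$.*

*(c) There are markets that satisfy Assumption 1(i) and (iii) and $\rho(T^{-1/8})\to0$, in which the ridge portfolio with $\alpha_1=\alpha_2=T^{-1/8}$ has $\hat\omega'\Sigma\hat\omega\to_p2\sigma^2$.*

For an instance of (a), take $r_t\sim\mathcal N(e_1,I)$, $T=2N$ and $\alpha=T^{-1/8}$, where $e_1$ is the first coordinate vector. All the hypotheses listed in Koné's Proposition 2 hold. Yet $\theta(\alpha)=1/(1+N\alpha)\to0$, so the expected return tends to $0$ while $\omega'\mu=\sigma$.

Part (b) shows that no other filter, scaling or tuning can make Assumption 1 sufficient by itself. Part (c) shows that Assumption 1(ii) cannot be dropped, and that it does not follow from the trace bound.

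## 6 Conclusion

Under Assumption 1, the double regularized portfolio attains the optimal return and risk in the limit if, at each level, the bias vanishes and the tuning parameter is at least of order $T^{-1/2}$. The proof uses only the three filter bounds (3) and the sampling errors of the first two moments. As in the original proposition, the tuning parameters are taken as given. We make no claim about their selection by cross-validation.

## References

Ao, M., Y. Li, and X. Zheng (2019): "Approaching mean-variance efficiency for large portfolios," *Review of Financial Studies*, 32(7), 2890–2919.

Bauer, F., S. Pereverzev, and L. Rosasco (2007): "On regularization algorithms in learning theory," *Journal of Complexity*, 23(1), 52–72.

Blanchard, G., and N. Mücke (2018): "Optimal rates for regularization of statistical inverse learning problems," *Foundations of Computational Mathematics*, 18, 971–1013.

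Britten-Jones, M. (1999): "The sampling error in estimates of mean-variance efficient portfolio weights," *Journal of Finance*, 54(2), 655–671.

Brodie, J., I. Daubechies, C. De Mol, D. Giannone, and I. Loris (2009): "Sparse and stable Markowitz portfolios," *Proceedings of the National Academy of Sciences*, 106(30), 12267–12272.

Carrasco, M., N. Koné, and N. Noumon (2019): "Optimal portfolio selection using regularization," working paper.

Carrasco, M., and N. Noumon (2010): "Optimal portfolio selection using regularization," working paper, Université de Montréal.

Chen, J., and M. Yuan (2016): "Efficient portfolio selection in a large market," *Journal of Financial Econometrics*, 14(3), 496–524.

El Karoui, N. (2010): "High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation," *Annals of Statistics*, 38(6), 3487–3566.

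Engl, H. W., M. Hanke, and A. Neubauer (1996): *Regularization of Inverse Problems*. Kluwer.

Fan, J., H. Weng, and Y. Zhou (2019): "Optimal estimation of functionals of high-dimensional mean and covariance matrix," arXiv:1908.07460.

Jagannathan, R., and T. Ma (2003): "Risk reduction in large portfolios: Why imposing the wrong constraints helps," *Journal of Finance*, 58(4), 1651–1684.

Kan, R., and G. Zhou (2007): "Optimal portfolio choice with parameter uncertainty," *Journal of Financial and Quantitative Analysis*, 42(3), 621–656.

Koné, N. (2021): "Efficient mean-variance portfolio selection by double regularization," Queen's Economics Department Working Paper No. 1453.

Ledoit, O., and M. Wolf (2004): "A well-conditioned estimator for large-dimensional covariance matrices," *Journal of Multivariate Analysis*, 88(2), 365–411.

Lin, J., A. Rudi, L. Rosasco, and V. Cevher (2020): "Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces," *Applied and Computational Harmonic Analysis*, 48(3), 868–890.

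Markowitz, H. (1952): "Portfolio selection," *Journal of Finance*, 7(1), 77–91.

Pav, S. E. (2014): "Bounds on portfolio quality," arXiv:1409.5936.

## 7 Proofs

Sections 7.1–7.3 prove the main result. Section 7.4 concerns only the necessity of the assumptions.

### 7.1 A matrix lemma

**Lemma 1.** *Let $S,\hat S,G$ be symmetric matrices with $S$ positive definite, and let $m,\hat m$ be vectors. Suppose that*
$$
\hat S-S,\qquad G,\qquad G\hat S,\qquad \hat S-\hat SG\hat S
$$
*all have norm at most $L$. Put $\hat b=G\hat m$, and define $\varepsilon\ge0$ by*
$$
\varepsilon^2=m'S^{-1}m-m'(S+I)^{-1}m+\|\hat m-m\|^2.
$$
*Then $\hat b'\hat m$, $\hat b'm$ and $\hat b'S\hat b$ all equal $m'S^{-1}m+O(\varepsilon^2)$, with constants that depend only on $L$.*

*Proof.* Write $u\approx v$ when $\|u-v\|=O(\varepsilon)$. This relation is preserved under multiplication by any of the four matrices, and by $\hat SG=(G\hat S)'$.

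Let $b=(S+I)^{-1}m$. Since $(\lambda+1)^{-2}\le\lambda^{-1}-(\lambda+1)^{-1}$ for $\lambda>0$, we have $\|b\|\le\varepsilon$. Thus $b\approx0$ and
$$
\hat m\approx m=Sb+b\approx Sb\approx\hat Sb.
$$
Multiplying $\hat m\approx\hat Sb$ first by $G$ and then by $\hat SG$ gives
$$
\hat b\approx G\hat Sb\approx0,\qquad\quad S\hat b\approx\hat S\hat b\approx\hat SG\hat Sb\approx\hat Sb\approx m.
$$

So $b$ and $\hat b$ have length $O(\varepsilon)$, and the vectors $\hat m$, $m$, $Sb$, $S\hat b$ agree up to $O(\varepsilon)$. By the Cauchy-Schwarz inequality, each of the three numbers in the statement is within $O(\varepsilon^2)$ of
$$
\hat b'Sb=b'S\hat b=b'm+O(\varepsilon^2).
$$
Finally, $b'm=m'(S+I)^{-1}m$ is within $\varepsilon^2$ of $m'S^{-1}m$. ∎

### 7.2 Proof of Proposition 1

By Assumption 1, $E\|\hat\mu-\mu\|^2=\operatorname{tr}\Sigma/T=O(N/T)$ and $\|\mu\|^2\le\theta\operatorname{tr}\Sigma=O(N)$. Hence $\|\hat\mu\hat\mu'-\mu\mu'\|=O_p(N/\sqrt T)$, and so $\|\hat V-V\|=O_p(N/\sqrt T)$ for both $V=\Sigma$ and $V=\Omega$.

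Let $V$ be either matrix, and let $\liminf\alpha\sqrt T>0$. We apply Lemma 1 with
$$
S=\frac{V}{N\alpha},\qquad \hat S=\frac{\hat V}{N\alpha},\qquad G=N\alpha\,\hat V^{\alpha},\qquad m=\frac{\mu}{\sqrt{N\alpha}},\qquad \hat m=\frac{\hat\mu}{\sqrt{N\alpha}}. \tag{7}
$$

First, $\|\hat S-S\|=O_p\bigl(1/(\alpha\sqrt T)\bigr)=O_p(1)$. The other three matrices in the lemma have eigenvalues $\alpha g_\alpha(\lambda)$, $q_\alpha(\lambda)$ and $\lambda(1-q_\alpha(\lambda))/\alpha$, where $\lambda$ runs over the eigenvalues of $\hat V/N$. These are bounded by (3). So a large fixed $L$ works with probability as close to one as we wish.

Next, $\|\hat m-m\|^2=O_p\bigl(1/(\alpha T)\bigr)$. The remaining part of $\varepsilon^2$ equals $\rho(\alpha)$ when $V=\Sigma$. When $V=\Omega$ it is at most $\rho(\alpha)$, by (6) and because $x/(1+x)$ is 1-Lipschitz on $[0,\infty)$. Thus $\varepsilon^2=O_p(\delta(\alpha))$. With $v=\hat V^\alpha\hat\mu$, the lemma says that
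$$
v'\hat\mu,\quad v'\mu,\quad v'Vv\qquad\text{all equal}\qquad \mu'V^{-1}\mu+O_p\bigl(\delta(\alpha)\bigr). \tag{8}
$$

For $V=\Sigma$ and $\alpha=\alpha_1$, this gives $\hat\theta=\theta+O_p(\delta(\alpha_1))$. We have $\delta(\alpha_1)=\rho(\alpha_1)+O(T^{-1/2})\to0$. The claim about $\hat r_c$ follows because $(1+x)/\sqrt x$ is Lipschitz on compact subsets of $(0,\infty)$. ∎

### 7.3 Proof of Proposition 2

Use (8) with $V=\Omega$ and $\alpha=\alpha_2$, so that $v=\hat\beta$. By (6), both $\hat\beta'\mu$ and $\hat\beta'\Omega\hat\beta$ equal $\theta/(1+\theta)+O_p(\delta)$. Therefore
$$
\hat\beta'\Sigma\hat\beta=\hat\beta'\Omega\hat\beta-(\hat\beta'\mu)^2=\frac{\theta}{(1+\theta)^2}+O_p(\delta).
$$
Proposition 1 gives $\hat r_c=\sigma(1+\theta)/\sqrt\theta+O_p(\delta)$. Multiplying by $\hat r_c$ and by $\hat r_c^{\,2}$, we obtain
$$
\hat\omega'\mu=\sigma\sqrt\theta+O_p(\delta),\qquad \hat\omega'\Sigma\hat\omega=\sigma^2+O_p(\delta).
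$$
This is (4), and the claim about the Sharpe ratio follows by division. ∎

### 7.4 Proof of Proposition 3

**(a)** Use the notation (7) with $V=\Sigma$. Then $\hat b=(\hat S+I)^{-1}\hat m$ and $\hat\theta=\hat b'\hat m$. Both $\eta=\|\hat S-S\|$ and $\|\hat m-m\|$ are now $o_p(1)$, and
$$
(1-\eta)(S+I)\preceq\hat S+I\preceq(1+\eta)(S+I).
$$
Since $(S+I)^{-1}\preceq I$ and $m'(S+I)^{-1}m=\theta(\alpha)$ is bounded, it follows that $\sqrt{\hat\theta}=\sqrt{\theta(\alpha)}+o_p(1)$.

When $\hat\theta>0$, the Sherman-Morrison formula gives $\hat\omega=\sigma\hat\Sigma^\alpha\hat\mu/\sqrt{\hat\theta}$, so $\hat\omega'\mu=\sigma\hat b'm/\sqrt{\hat\theta}$. Because $\|\hat b\|^2\le\hat b'\hat m=\hat\theta$,
$$
\bigl|\hat\omega'\mu-\sigma\sqrt{\hat\theta}\bigr|\le\sigma\|\hat m-m\|=o_p(1).
$$
This inequality also holds when $\hat\theta=0$, since then $\hat\omega=0$.

**(b)** Draw $\mu$ from $\mathcal N(0,I/N)$, and then draw $T=2N$ returns from $\mathcal N(\mu,I)$. Given the sample, $\mu$ has law $\mathcal N\bigl(\tfrac23\hat\mu,\,I/(3N)\bigr)$.

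Let $u$ be the portfolio chosen by the rule, scaled to unit length, with $u=0$ if the portfolio is zero. Its Sharpe ratio is $u'\mu$. Since $E\|\hat\mu\|^2=3/2$,
$$
E(u'\mu)^2\le E\bigl\|\tfrac23\hat\mu\bigr\|^2+\frac1{3N}=\frac23+\frac1{3N}.
$$
By Chebyshev's inequality, $\bigl|\|\mu\|^2-1\bigr|\le N^{-1/4}$ with probability tending to one. Hence there are nonrandom means $\mu_N$ with $\theta=\|\mu_N\|^2\to1$ under which $E(u'\mu_N)^2\le2/3+o(1)$. By Fatou's lemma, $u'\mu_N$ cannot converge in probability to $1$.

**(c)** Let $N=T$ and $r_t=f_t1_N+\xi_t$, where $1_N$ is the vector of ones and $f_t\sim\mathcal N(1,1)$ is independent of $\xi_t\sim\mathcal N(0,I)$. The mean is $1_N$, the covariance matrix is $\Sigma_0=1_N1_N'+I$, and $\theta(\alpha)=N/(N+1+N\alpha)$. Proposition 2 applies and gives
$$
\hat\omega'1_N\to_p\sigma,\qquad\hat\omega'\Sigma_0\hat\omega\to_p\sigma^2. \tag{9}
$$

Now add to each $f_t$ an independent jump, equal to $T$ or $-T$ with probability $1/(2T^2)$ each, and to zero otherwise. The mean is unchanged, and the covariance matrix becomes $\Sigma=\Sigma_0+1_N1_N'$. Thus $\operatorname{tr}\Sigma=3N$ and $\theta(\alpha)=N/(2N+1+N\alpha)$, so the stated conditions hold.

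With probability at least $1-1/T$ the sample contains no jump, so (9) remains true. Therefore
$$
\hat\omega'\Sigma\hat\omega=\hat\omega'\Sigma_0\hat\omega+(\hat\omega'1_N)^2\to_p2\sigma^2.\qquad∎
$$
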